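\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Limit Theorems for the Generalized Matrix Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the convergence rate and the central limit theorem of \citet{KZ} for the generalized matrix factor model (GMFM). We prove one deterministic inequality, which bounds the distance from the penalized likelihood estimator to any reference point near the truth by the score and the constraint violation at that point. At the true parameter, the inequality gives the convergence rate. At the oracle estimator, which fits each loading or factor with all the others known, it gives the central limit theorem. The joint Hessian matrix is neither inverted nor shown to be definite, and no preliminary consistency result is needed. The rate holds without a balance condition on the dimensions, and the central limit theorem holds under a weaker growth condition than before. Two of the original assumptions have misprinted sums. We use their corrected forms, and show by an example that both theorems are false as printed.
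\end{abstract}

\section{Introduction}

Many data sets in economics and management record a matrix at each date, for example a list of indicators for a group of companies. Matrix factor models explain such a sequence through a small factor matrix and two sets of loadings, one for the rows and one for the columns. For continuous entries, the loadings can be estimated by eigenanalysis; see \citet{WLC}, \citet{YHKZ} and \citet{CF}. Binary and count entries call for a likelihood, whose maximizer has no closed form.

For nonlinear vector factor models, there are two main routes to a limit distribution. The first studies the Hessian matrix of the likelihood in all factors and loadings at once. It is taken by \citet{CFW} and \citet{Wang}, and by \citet{CX25} for a wide range of identification conditions. Relatedly, \citet{CX26} analyze low-rank matrix estimation through a locally convex reformulation. The second route uses leave-one-out arguments, which rely on independent entries. In this way \citet{HG} show that each estimated row has the same first-order expansion as if the other parameters were known.

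\citet{KZ} extended the first route to matrix sequences with dependent entries. Their GMFM is
\begin{equation}\label{model}
x_{ijt}\sim g_{ijt}(\cdot\mid\pi_{ijt}),\qquad \pi_{ijt}=r_i'F_tc_j,\qquad i\le p_1,\ j\le p_2,\ t\le T,
\end{equation}
where the densities or mass functions $g_{ijt}$ are known, $r_i\in\mathbb R^{k_1}$ and $c_j\in\mathbb R^{k_2}$ are loadings, and $F_t$ is a $k_1\times k_2$ factor matrix. Their main results are an average convergence rate and a central limit theorem for each loading and factor. Their argument first proves consistency at a slow rate, and then uniform consistency. It next shows that a specially designed penalty makes the joint Hessian locally definite. Finally, it expands the rows of the inverse Hessian against the score and against a Taylor remainder. To our knowledge, this is the only existing proof for model (\ref{model}).

In this paper, we replace that chain by a comparison inequality (Proposition \ref{comp}) and apply it at two points. The first contribution is a derivation of the sharp rate directly from the fact that the estimator maximizes the criterion. The second is a derivation of the central limit theorem from the fact that the oracle estimator nearly solves the joint likelihood equations. Only matrices of fixed size are inverted, and the specially designed penalty term can be omitted. The third contribution is a modest strengthening: the rate needs two fewer assumptions, and the factor $(p_1p_2T)^{3/\xi}$ in the growth condition of the central limit theorem becomes $(p_1p_2T)^{1/\xi}$.

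Several ingredients are borrowed. Combining the maximizing property with a spectral norm bound on the noise is the usual proof of consistency, as in \citet{Bai} and \citet{CFW}, and Lemma \ref{noise} is essentially the moment calculation of \citet{BN}. Lemma \ref{ident} is a perturbation bound in the spirit of \citet{DK}; \citet{Tu} use bounds of this kind together with a balancing penalty. Passing from average to rowwise accuracy through the likelihood of one row appears in \citet{CL}. Closest to our strategy is the work of \citet{GSZ} on the Bradley--Terry--Luce model, where the difference between the estimator and a coordinatewise proxy is bounded first on average and then coordinate by coordinate. We carry out this plan for a nonconcave trilinear likelihood, using the maximizing property in place of an analysis of the joint Hessian.

Section \ref{method} defines the estimator and lists the assumptions. Section \ref{theory} states the results, and Section \ref{concl} concludes. Complete proofs follow in the supplementary material. They use no result from the papers cited above.

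\section{Methodology and Set Up}\label{method}

\subsection{Methodology}

Let $f_t=\mathrm{vec}(F_t)$, let $r,c,f$ stack the $r_i,c_j,f_t$, and put $\theta=(r',f',c')'$, with true value $\theta^0$. The numbers $k_1,k_2$ are fixed, and $p_1,p_2,T\to\infty$ jointly. Write
\[
N=p_1p_2T,\qquad L=\min\{\sqrt{p_1p_2},\sqrt{p_1T},\sqrt{p_2T}\}.
\]

We treat rows, columns and dates alike. Regard them as three disjoint index sets. For an index $a$ in any of them, the \emph{block} $\theta_a$ is the corresponding $r_i$, $c_j$ or $f_t$, and $d_a\in\{p_1,p_2,T\}$ is the size of the set containing $a$. A \emph{cell} is a triple $\omega=(i,j,t)$, and $a\in\omega$ means that $a$ is one of its three indices. Each $a$ lies in $n_a=N/d_a\ge L^2$ cells. Let $\Av$ denote the average over all cells, and $\Av_a$ the average over the cells containing $a$. The Euclidean and Frobenius norms are written $|\cdot|$. For an array $y=(y_\omega)$ and a block vector $h=(h_a)$, put
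\[
\|y\|^2=\Av y_\omega^2,\qquad \|h\|^2=\sum_a|h_a|^2/d_a .
\]

Let $l_\omega(\pi)=\log g_\omega(x_\omega\mid\pi)$, or a quasi-likelihood in its place, and denote derivatives in $\pi$ by dots. Define
\[
\phi_\omega(\theta)=l_\omega(\pi_\omega(\theta)),\qquad \ell(\theta)=\Av\phi_\omega(\theta).
\]
Let $R$ and $C$ have rows $r_i'$ and $c_j'$, and set
\[
A_1=\frac{R'R}{p_1}-\mathbb I,\quad A_2=\frac{C'C}{p_2}-\mathbb I,\quad
B_1=\frac1T\sum_tF_tF_t',\quad B_2=\frac1T\sum_tF_t'F_t .
\]
The vector $G(\theta)$ lists the entries of $A_1,A_2$ and the off-diagonal entries of $B_1,B_2$. The identification restriction is $G(\theta)=0$. For constants $\mu_1,\mu_2>0$ and $\mu_3\ge0$, the penalty is
\[
\rho(\theta)=\sum_{\nu=1}^2\mu_\nu\Big\{\frac12\sum_{p<q}(A_{\nu,pq}^2+B_{\nu,pq}^2)+\frac18\sum_pA_{\nu,pp}^2\Big\}
+\frac{\mu_3}{2T}\sum_t\big|(A_1-\tfrac12\diag A_1)F_t\big|^2 .
\]
For $\mu_3>0$, $N(\ell-\rho)$ is the criterion $Q$ of \citet{KZ}. As there, the estimator $\widehat\theta$ maximizes $\ell-\rho$ over
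\[
\cB=\{\theta:\|r\|_\infty+\|f\|_\infty+\|c\|_\infty\le\cD\}.
\]

The criterion, the set $\cB$ and the norm $\|\cdot\|$ are invariant under the maps
\[
(R,F_t,C)\mapsto(RS_1,\,S_1'F_tS_2,\,CS_2),
\]
where $S_1,S_2$ are signed permutation matrices. The order and signs of the factors must therefore be fixed by convention. We call $\theta$ \emph{aligned} if none of these maps brings it closer to $\theta^0$ in $\|\cdot\|$, and we take $\widehat\theta$ to be any aligned maximizer.

Below, $M$ and $m$ are large and small positive constants that may change between occurrences. We write $x\lesssim y$ or $x=O(y)$ for $|x|\le My$, and w.p.a.1 for ``with probability approaching one''.

\subsection{Set Up Assumptions}

Let $\partial_a$ be the gradient in $\theta_a$, and let $z_{\omega a}=\partial_a\pi_\omega$. This vector is $F_tc_j$, $F_t'r_i$ or $c_j\otimes r_i$, and does not depend on $\theta_a$. The normalized score of block $a$ is
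\[
s_a(\theta)=d_a\partial_a\ell(\theta)=\Av_a\partial_a\phi_\omega(\theta).
\]
The following quantities are evaluated at $\theta^0$:
\[
e_\omega=\dot l_\omega,\quad s_a=\Av_a(e_\omega z_{\omega a}),\quad H_a=-\Av_a(\ddot l_\omega z_{\omega a}z_{\omega a}'),\quad v_a=H_a^{-1}s_a,\quad K_{\omega,ab}=\partial_a\partial_b'\phi_\omega .
\]

\begin{assumption}\label{a1}
The parameter $\theta^0$ is nonrandom, $G(\theta^0)=0$, and $\|r^0\|_\infty+\|f^0\|_\infty+\|c^0\|_\infty\le\cD-3\delta$ for constants $\cD$ and $\delta>0$. Each of $B_1(\theta^0)$ and $B_2(\theta^0)$ converges to a diagonal matrix with distinct positive diagonal entries.
\end{assumption}

\begin{assumption}\label{a2}
On $|\pi|\le k_1k_2\cD^3$, each $l_\omega$ is three times differentiable, with $m\le-\ddot l_\omega\le M$ and $|\dddot l_\omega|\le M$.
\end{assumption}

\begin{assumption}\label{a3}
\begin{enumerate}
\item $\E|e_\omega|^\xi\le M$ for some $\xi>14$ and all $\omega$.
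\item $\sum_{\omega'}|\E e_\omega e_{\omega'}|\le M$ for all $\omega$.
\item $\E\big[(p_1p_2)^{-1/2}\sum_{i,j}(e_{ijt}e_{ijs}-\E e_{ijt}e_{ijs})\big]^2\le M$ for all $t,s$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a4}
$\sum_ad_a^{-1}\E|\sqrt{n_a}\,s_a|^\zeta\le M$ for some $\zeta>2$.
\end{assumption}

\begin{assumption}\label{a5}
\begin{enumerate}
\item $\E\big|\sum_{a\in I}d_a^{-1}v_a\theta_a^{0\prime}\big|^2\le M/N$ for each of the three index sets $I$.
\item $\E|\Av_a(K_{\omega,ab}v_b)|^2\le M/N$ for each $a$ and each index set $I$ not containing $a$, where $b$ is the index of $\omega$ that lies in $I$.
\item For each $a$, $H_a\xrightarrow{P}\Sigma_a$ and $\sqrt{n_a}\,s_a\xrightarrow{d}\mathcal N(0,\Omega_a)$, with $\Sigma_a,\Omega_a$ positive definite.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a6}
$N^{3/\xi}(p_1+p_2+T)^{1/\zeta}/L\to0$.
\end{assumption}

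These are Assumptions 1--6 of \citet{KZ} in block notation, with their requirement that $\cD$ be large enough included in Assumption \ref{a1}. For instance, for a column $j$ and a row $i$ we have $K_{\omega,ji}=\ddot l_\omega F_t^{0\prime}r_i^0c_j^{0\prime}F_t^{0\prime}+e_\omega F_t^{0\prime}$. Our Assumption \ref{a5}-2 for this pair is the first of their six displays, divided by $N$.

\begin{remark}\label{misprint}\rm
We have corrected misprints in two places.

(i) Their Assumption 3-3 has a surplus summation. Its first line contains $\sum_{i,j,k}e_{ijt}e_{iks}$ in place of $\sum_{i,j}e_{ijt}e_{ijs}$, and its other two lines are similar. That version fails for i.i.d.\ errors. It is also insufficient: Appendix \ref{printed} gives a model that satisfies all six printed assumptions and in which $\widehat\theta$ is inconsistent. We use the standard form, as in \citet{BN}, and need only one of the three lines.

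(ii) In their Assumption 5-2, the third display divides a sum over $j\le p_2$ by $p_1$, and the fourth averages over $j$ a term that depends on $i$ and not on $j$. As printed, these two displays cannot both hold for i.i.d.\ Gaussian errors (Appendix \ref{printed}). We read them in the same way as the other four.
\end{remark}

\section{Asymptotic Theory}\label{theory}

\subsection{Convergence Rates}

The noise enters the comparison inequality through its normalized spectral norm
\[
\eta=\sup\Big\{|\Av(e_{ijt}\alpha_i\beta_j\gamma_t)|:\ |\alpha|^2\le p_1,\ |\beta|^2\le p_2,\ |\gamma|^2\le T\Big\}.
\]
Assumption \ref{a3}-3 is used only to show that $\eta=o_p(1)$. Put $\kappa_a=(1+\Av_ae_\omega^2)^{1/2}$ and $\cU=\{\theta\in\cB:\|\theta-\theta^0\|\le\epsilon_0\}$.

\begin{proposition}\label{comp}
(Comparison). Under Assumptions \ref{a1} and \ref{a2}, there is a constant $\epsilon_0>0$ with the following property for all large $T$. Suppose that $\eta\le\epsilon_0$, let $\theta^*\in\cU$, and put $\Delta=\|s(\theta^*)\|+|G(\theta^*)|$. Then
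\begin{equation}\label{avg}
\|\widehat\theta-\theta^*\|+|G(\widehat\theta)|\lesssim\Delta .
\end{equation}
If moving the block $\widehat\theta_a$ slightly towards $\theta_a^*$ keeps $\widehat\theta$ in $\cB$, then also
\begin{equation}\label{ind}
|\widehat\theta_a-\theta^*_a|\lesssim|s_a(\theta^*)|+\kappa_a\Delta .
\end{equation}
\end{proposition}

The proposition is deterministic, so $\theta^*$ may depend on the data. The choice $\theta^*=\theta^0$ gives the next two results.

\begin{theorem}\label{th1}
(Average Rate). Under Assumptions \ref{a1}--\ref{a3},
\[
\frac1{p_1}|\widehat r-r^0|^2+\frac1{p_2}|\widehat c-c^0|^2+\frac1T|\widehat f-f^0|^2=O_p(L^{-2}).
\]
\end{theorem}

\begin{proposition}\label{unif}
(Uniform Consistency). Under Assumptions \ref{a1}--\ref{a4} and \ref{a6}, $\widehat\theta$ is an interior point of $\cB$ w.p.a.1, and
\[
\max_a|\widehat\theta_a-\theta_a^0|=O_p\big(\{(p_1+p_2+T)^{1/\zeta}+N^{1/\xi}\}/L\big).
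\]
\end{proposition}

Theorem \ref{th1} is Theorem 1 of \citet{KZ} without their Assumptions 4 and 6. Proposition \ref{unif} contains their Propositions 2 and 3.

\subsection{Limit Distributions}

For each $a$, hold all other blocks at their true values and maximize $\ell$ over $|\theta_a-\theta_a^0|\le\delta$. Call the maximizer $\widetilde\theta_a$. Together, these blocks form the oracle estimator $\widetilde\theta$. Let
\[
\tau=N^{-1/2}+N^{1/\xi}L^{-2}.
\]

\begin{proposition}\label{oracle}
(Oracle Estimator). Under Assumptions \ref{a1}--\ref{a6}, $\widetilde\theta\in\cU$ w.p.a.1 and, for each $a$,
\[
\widetilde\theta_a-\theta_a^0=v_a+O_p(L^{-2}),\qquad |s_a(\widetilde\theta)|+\|s(\widetilde\theta)\|+|G(\widetilde\theta)|=O_p(\tau).
\]
\end{proposition}

The reason is that block $a$ solves its own score equation exactly when the other blocks are at their true values. To first order, moving them to their oracle values changes the score by the terms in Assumption \ref{a5}-2, and changes $G$ by the terms in Assumption \ref{a5}-1. The choice $\theta^*=\widetilde\theta$ in Proposition \ref{comp} now gives the main theorem.

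\begin{theorem}\label{th2}
(Individual Limit Distribution). Under Assumptions \ref{a1}--\ref{a6}, for each $a$,
\begin{equation}\label{exp}
\widehat\theta_a-\theta_a^0=H_a^{-1}s_a+O_p(\tau).
\end{equation}
Consequently, if $\sqrt{n_a}\,N^{1/\xi}/L^2\to0$, then
\[
\sqrt{n_a}\,(\widehat\theta_a-\theta_a^0)\xrightarrow{d}\mathcal N(0,\Sigma_a^{-1}\Omega_a\Sigma_a^{-1}).
\]
\end{theorem}

Here $n_a$ equals $p_2T$ for $\widehat r_i$, $p_1T$ for $\widehat c_j$, and $p_1p_2$ for $\widehat f_t$. These are the three statements of Theorem 2 of \citet{KZ}, who require the stronger condition $\sqrt{n_a}\,N^{3/\xi}/L^2\to0$.

\section{Conclusion}\label{concl}

We have obtained the convergence rate and the limit distributions for the GMFM from one deterministic inequality, applied at the true parameter and at the oracle estimator. The penalty is used only through its invariance and the bounds (\ref{pen}) below, so the results hold with or without its third term. We have not treated the selection of the numbers of factors or the computation of the estimator.

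\section*{Supplementary Material}

Appendix \ref{prelim} collects elementary bounds and two lemmas. Appendices \ref{pf1} and \ref{pf2} prove the results of Section \ref{theory}. Appendix \ref{printed} supports Remark \ref{misprint} and is not used in the proofs.

\appendix
\numberwithin{equation}{section}

\section{Elementary Bounds and Two Lemmas}\label{prelim}

Throughout, $T$ is large and $\epsilon_0$ is below a fixed threshold. The implied constants do not depend on $\epsilon_0$ or on $a$.

\emph{Averages.} For every block vector $h$,
\begin{equation}\label{mean}
\Av\sum_{b\in\omega}|h_b|^2=\|h\|^2,\qquad \Av_a\sum_{b\in\omega\setminus a}|h_b|^2\le\|h\|^2 .
\end{equation}
In particular, $\pi$, $B_1$ and $B_2$ are Lipschitz on $\cB$ with respect to $\|\cdot\|$.

\emph{Smoothness.} On the cube $\|\theta\|_\infty\le\cD$, Assumption \ref{a2} gives $|\dot l_\omega|\le|e_\omega|+M$. Hence, on this cube,
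\begin{equation}\label{smooth}
\text{the derivatives of $\phi_\omega$ of orders one to three are } O(1+|e_\omega|).
\end{equation}

\emph{Concavity in one block.} At $\theta^0$, the matrix $\Av_a(z_{\omega a}z_{\omega a}')$ equals $B_1$, $B_2$ or $\mathbb I$. By (\ref{mean}), it changes by $O(\epsilon_0)$ on $\cU$. So if $\theta$ lies in the cube and agrees with a point of $\cU$ outside block $a$, then
\begin{equation}\label{conc}
-d_a\partial_a\partial_a'\ell(\theta)=-\Av_a\{\ddot l_\omega(\pi_\omega)z_{\omega a}z_{\omega a}'\}\succeq m\mathbb I .
\end{equation}
In particular, $H_a\succeq m\mathbb I$.

\emph{The penalty.} On $\cB$ we have $|G|\lesssim1$ and $d_a|\partial_aG|\lesssim1$, so the formula for $\rho$ gives
\begin{equation}\label{pen}
m|G|^2\le\rho\le M|G|^2,\qquad d_a|\partial_a\rho|\lesssim|G| .
\end{equation}

\begin{lemma}\label{noise}
Under Assumption \ref{a3}, $\eta=o_p(1)$.
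\end{lemma}

\begin{proof}
Let $\Gamma_{ts}=(p_1p_2)^{-1}\sum_{i,j}e_{ijt}e_{ijs}$. For $\alpha,\beta,\gamma$ as in the definition of $\eta$, the Cauchy--Schwarz inequality in $(i,j)$ and then in $(t,s)$ gives
\[
\{\Av(e_{ijt}\alpha_i\beta_j\gamma_t)\}^2\le T^{-2}\sum_{t,s}\Gamma_{ts}\gamma_t\gamma_s\le\Big(T^{-2}\sum_{t,s}\Gamma_{ts}^2\Big)^{1/2}.
\]
By Assumption \ref{a3}, $\mathrm{Var}(\Gamma_{ts})\le M/(p_1p_2)$ and $\sum_s|\E\Gamma_{ts}|\le M$. Thus $\E\eta^4\lesssim(p_1p_2)^{-1}+T^{-1}$.
\end{proof}

\begin{lemma}\label{ident}
Under Assumption \ref{a1}, if $\theta\in\cB$ is aligned and $\theta^*\in\cU$, then
\[
\|\theta-\theta^*\|\lesssim\epsilon:=\|\pi(\theta)-\pi(\theta^*)\|+|G(\theta)|+|G(\theta^*)| .
\]
\end{lemma}

\begin{proof}
Since $\cB$ has bounded diameter, we may assume that $\epsilon$ is small. Write $\approx$ for equality up to $O(\epsilon)$ in Frobenius norm. Put $U=R/\sqrt{p_1}$, $V=C/\sqrt{p_2}$, $\Pi_t=UF_tV'$ and $\Lambda=\diag B_1$, with stars for the same objects at $\theta^*$. All these matrices have bounded norm. The matrices $U'U$, $V'V$ and their starred versions are $\approx\mathbb I$, and $T^{-1}\sum_t|\Pi_t-\Pi_t^*|^2\le\epsilon^2$. Averaging $\Pi_t\Pi_t'$ over $t$ therefore gives
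\[
U\Lambda U'\approx U_*\Lambda_*U_*' .
\]
Let $W=U_*'U$. Multiply on the left by $U_*'$, and then on the right by $U$, to get
\[
W\Lambda U'\approx\Lambda_*U_*',\qquad W\Lambda\approx\Lambda_*W .
\]
As $\theta^*\in\cU$, the diagonal entries of $\Lambda_*$ are bounded away from zero and from each other. Substituting the second relation into the first and cancelling $\Lambda_*$ gives $UW'\approx U_*$. Hence $WW'\approx\mathbb I$, and so $W'W\approx\mathbb I$ because $W$ is square.

The second relation says that $W_{pq}(\Lambda_{qq}-\Lambda_{*pp})=O(\epsilon)$. By the separation of the $\Lambda_{*pp}$, all but at most one of the entries in each column of $W$ are $O(\epsilon)$. Together with $W'W\approx\mathbb I$, this shows that $W'\approx S_1$ for a signed permutation matrix $S_1$. Thus $US_1\approx U_*$, and in the same way $VS_2\approx V_*$. Since $F_t\approx U'\Pi_tV$ and $F_t^*\approx U_*'\Pi_t^*V_*$, we also have
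\[
|S_1'F_tS_2-F_t^*|\lesssim|\Pi_t-\Pi_t^*|+\epsilon .
\]
So the map $\sigma$ defined by $(S_1,S_2)$ satisfies $\|\sigma\theta-\theta^*\|\lesssim\epsilon$.

Finally, because $\sigma$ is an isometry and $\theta$ is aligned,
\[
\|\sigma\theta^0-\theta^0\|\le\|\theta-\theta^0\|+\|\sigma\theta-\theta^0\|\le2\|\sigma\theta-\theta^0\|\le2(M\epsilon+\epsilon_0)<\sqrt2 .
\]
The columns of $R^0/\sqrt{p_1}$ are orthonormal, and so are those of $C^0/\sqrt{p_2}$. Any $\sigma$ other than the identity therefore moves $\theta^0$ by at least $\sqrt2$. Hence $\sigma$ is the identity.
\end{proof}

\section{Proofs for the Convergence Rates}\label{pf1}

\begin{proof}[Proof of Proposition \ref{comp}]
Put $h=\widehat\theta-\theta^*$, $\pi^*=\pi(\theta^*)$ and $D=\pi(\widehat\theta)-\pi^*$. Since $\pi$ is trilinear,
\[
D_\omega=\sum_{a\in\omega}h_a'z_{\omega a}(\theta^*)+\Xi_\omega ,
\]
where $\Xi$ is a sum of $4k_1k_2$ arrays of the form $\alpha_i\beta_j\gamma_t$. In each of them, two factors are coordinates of $h$ and the third is bounded. Hence $\|\Xi\|\lesssim\|h\|^2$ and $|\Av(e_\omega\Xi_\omega)|\lesssim\eta\|h\|^2$. Also $\|\dot l(\pi^*)-e\|\lesssim\|\theta^*-\theta^0\|\le\epsilon_0$. It follows that
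\[
\Av\{\dot l_\omega(\pi_\omega^*)D_\omega\}\le\sum_ah_a's_a(\theta^*)/d_a+M\epsilon_0\|h\|^2\le\Delta\|h\|+M\epsilon_0\|h\|^2 .
\]
The maximizing property of $\widehat\theta$, the strong concavity of each $l_\omega$, and (\ref{pen}) now give
\[
0\le(\ell-\rho)(\widehat\theta)-(\ell-\rho)(\theta^*)
\le\Delta\|h\|+M\epsilon_0\|h\|^2-m\|D\|^2-m|G(\widehat\theta)|^2+M\Delta^2 .
\]
Let $y=\|h\|+|G(\widehat\theta)|$. By Lemma \ref{ident} and the last display,
\[
y^2\lesssim\|D\|^2+|G(\widehat\theta)|^2+\Delta^2\lesssim\Delta y+\epsilon_0y^2+\Delta^2 .
\]
Fix $\epsilon_0$ so small that the term $\epsilon_0y^2$ can be absorbed on the left. Then $y\lesssim\Delta$, which is (\ref{avg}).

For (\ref{ind}), the direction $-h_a$ in block $a$ is feasible at $\widehat\theta$, so $h_a'\partial_a(\ell-\rho)(\widehat\theta)\ge0$. By (\ref{pen}),
\[
h_a's_a(\widehat\theta)\ge-M|G(\widehat\theta)|\,|h_a| .
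\]
Let $\theta^\circ$ be $\theta^*$ with block $a$ replaced by $\widehat\theta_a$. It differs from $\widehat\theta$ only outside block $a$, so (\ref{smooth}) and (\ref{mean}) give
\[
|s_a(\widehat\theta)-s_a(\theta^\circ)|\lesssim\Av_a\Big\{(1+|e_\omega|)\sum_{b\in\omega\setminus a}|h_b|\Big\}\lesssim\kappa_a\|h\| .
\]
It differs from $\theta^*$ only in block $a$, so (\ref{conc}) and the last two displays give
\[
m|h_a|^2\le h_a'\{s_a(\theta^*)-s_a(\theta^\circ)\}\lesssim|h_a|\big\{|s_a(\theta^*)|+\kappa_a\|h\|+|G(\widehat\theta)|\big\}.
\]
Now (\ref{ind}) follows from (\ref{avg}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The true $z_{\omega a}$ are bounded and nonrandom, so Assumption \ref{a3}-2 gives
\begin{equation}\label{score}
\E|s_a|^2\lesssim1/n_a\le L^{-2}\quad\text{for all }a,\qquad \|s\|=O_p(L^{-1}).
\end{equation}
By Lemma \ref{noise}, $\eta\le\epsilon_0$ w.p.a.1. Apply (\ref{avg}) with $\theta^*=\theta^0$, for which $\Delta=\|s\|$.
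\end{proof}

\begin{proof}[Proof of Proposition \ref{unif}]
Put $\bar e=1+\max_\omega|e_\omega|$, so that $\kappa_a\le\bar e$. Bounding maxima by sums in Assumptions \ref{a3}-1 and \ref{a4} gives
\begin{equation}\label{maxima}
\bar e=O_p(N^{1/\xi}),\qquad\max_a|s_a|=O_p\big((p_1+p_2+T)^{1/\zeta}/L\big).
\end{equation}
Thus $Y=\max_a|s_a|+\bar e\|s\|$ has the order stated in the proposition, and $Y=o_p(1)$ by Assumption \ref{a6}.

Suppose that $\eta\le\epsilon_0$ and that $\widehat\theta$ is on the boundary of $\cB$. By Assumption \ref{a1}, one of the three maximum norms exceeds its true value by at least $\delta$, say $\|\widehat r\|_\infty\ge\|r^0\|_\infty+\delta$. Choose a row $i$ at which $\|\widehat r\|_\infty$ is attained. Moving $\widehat r_i$ towards $r_i^0$ does not increase $\|\widehat r\|_\infty$, so (\ref{ind}) applies with $\theta^*=\theta^0$. It gives $\delta\le|\widehat r_i-r_i^0|\lesssim Y$, an event whose probability tends to zero. Hence $\widehat\theta$ is interior w.p.a.1. Then (\ref{ind}) applies to every block, and $\max_a|\widehat\theta_a-\theta_a^0|\lesssim Y$.
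\end{proof}

\section{Proofs for the Limit Distributions}\label{pf2}

\begin{proof}[Proof of Proposition \ref{oracle}]
Put $u=\widetilde\theta-\theta^0$, and let $\theta^{[a]}$ be $\theta^0$ with block $a$ replaced by $\widetilde\theta_a$. Since $|u_a|\le\delta$ for all $a$, we have $\widetilde\theta\in\cB$. By (\ref{conc}),
\[
0\le d_a\{\ell(\theta^{[a]})-\ell(\theta^0)\}\le u_a's_a-m|u_a|^2 ,
\]
so $|u_a|\lesssim|s_a|$. By (\ref{score}), (\ref{maxima}) and Assumption \ref{a6}, we have $\widetilde\theta\in\cU$ and $\max_a|u_a|<\delta$ w.p.a.1. We work on this event. For every $a$,
\[
0=s_a(\theta^{[a]})=\Av_a\{\dot l_\omega(\pi_\omega^0+z_{\omega a}'u_a)z_{\omega a}\}=s_a-H_au_a+O(|u_a|^2),
\]
and therefore
\begin{equation}\label{uv}
u_a=v_a+O(|s_a|^2).
\end{equation}
With (\ref{score}), this proves the first claim.

Next, take a cell $\omega\ni a$, and let $b$ run over its other two indices. Between $\theta^{[a]}$ and $\widetilde\theta$, only these two blocks of the cell move. By (\ref{smooth}), the second derivatives of $\phi_\omega$ along this segment differ from their values at $\theta^0$ by $O\{\bar e(|u_a|+\sum_b|u_b|)\}$, and $K_{\omega,ab}=O(\bar e)$. Using (\ref{uv}), we get
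\[
\partial_a\phi_\omega(\widetilde\theta)-\partial_a\phi_\omega(\theta^{[a]})
=\sum_bK_{\omega,ab}v_b+O\Big\{\bar e\Big(|s_a|+\sum_b|s_b|\Big)\sum_b|s_b|\Big\}.
\]
Apply $\Av_a$, and use $s_a(\theta^{[a]})=0$ and (\ref{mean}). With $\psi_a=\Av_a\sum_bK_{\omega,ab}v_b$, the result is
\[
|s_a(\widetilde\theta)|\lesssim|\psi_a|+\bar e\,(|s_a|+\|s\|)\|s\|,\qquad\text{and hence}\qquad
\|s(\widetilde\theta)\|\lesssim\|\psi\|+\bar e\|s\|^2 .
\]
By Assumption \ref{a5}-2, $\E|\psi_a|^2\lesssim1/N$ for all $a$. With (\ref{score}) and (\ref{maxima}), both bounds are $O_p(\tau)$.

Finally, for each index set $I$, (\ref{uv}) and Assumption \ref{a5}-1 give
\[
\sum_{a\in I}d_a^{-1}(\widetilde\theta_a\widetilde\theta_a'-\theta_a^0\theta_a^{0\prime})
=\sum_{a\in I}d_a^{-1}(v_a\theta_a^{0\prime}+\theta_a^0v_a')+O(\|s\|^2)=O_p(\tau).
\]
The vector $G(\theta)$ is a fixed affine function of the three matrices $\sum_{a\in I}d_a^{-1}\theta_a\theta_a'$, and $G(\theta^0)=0$. Hence $|G(\widetilde\theta)|=O_p(\tau)$.
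\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{noise} and Propositions \ref{unif} and \ref{oracle}, w.p.a.1 we have $\eta\le\epsilon_0$, $\widehat\theta$ is interior, and $\widetilde\theta\in\cU$. So (\ref{ind}) applies with $\theta^*=\widetilde\theta$. Since $\E\kappa_a^2\le M$, Proposition \ref{oracle} gives $\widehat\theta_a-\widetilde\theta_a=O_p(\tau)$, and then (\ref{exp}). Under the growth condition,
\[
\sqrt{n_a}\,\tau=d_a^{-1/2}+\sqrt{n_a}\,N^{1/\xi}L^{-2}\to0 .
\]
The limit distribution follows from Assumption \ref{a5}-3 and Slutsky's theorem.
\end{proof}

\section{The Assumptions as Printed}\label{printed}

In this appendix $k_1=k_2=1$, $r_i^0=c_j^0=f_t^0=1$, $\cD\ge4$, $x_\omega=1+e_\omega$ and $l_\omega(\pi)=-(x_\omega-\pi)^2/2$. Then $H_a=1$ and $K_{\omega,ab}=e_\omega-1$ for $a\ne b$.

\emph{Independent errors violate the printed conditions.} Let the $e_\omega$ be i.i.d.\ $\mathcal N(0,1)$. The first line of the printed Assumption 3-3 reads
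\[
\E\Big[(p_1p_2)^{-1/2}\sum_{i,j,k}(e_{ijt}e_{iks}-\E e_{ijt}e_{iks})\Big]^2\le M ,
\]
and its left side equals $p_2$ when $t\ne s$. The third and fourth displays of the printed Assumption 5-2 bound the second moments of
\[
Z_3=\frac1{p_1\sqrt N}\sum_t\sum_j(1-e_{ljt})\sum_{i,j'}e_{ij't},\qquad
Z_4=\frac1{\sqrt N}\sum_{i,j,t}(1-e_{ikt})e_{ijt}.
\]
The linear and quadratic parts of $Z_3$ are uncorrelated, so $\E Z_3^2\ge(p_2/p_1)^2$. Also $\E Z_4^2\ge(\E Z_4)^2=p_1T/p_2$. Both can be bounded only if $T$ is bounded.

\emph{The printed conditions do not imply consistency.} Let $p_1=p_2=T=n$ be even, and put
\[
e_{ijt}=2\chi_i\upsilon_j\varsigma_t+(\alpha_i+\beta_j+\gamma_t)/n .
\]
Here $\alpha,\beta,\gamma$ have i.i.d.\ $\mathcal N(0,1)$ entries. Each of $\chi,\upsilon,\varsigma$ consists of $n/2$ independent pairs, equal to $(1,-1)$ or $(-1,1)$ with equal probability. The six vectors are independent.

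The errors have bounded moments of all orders, and $\sum_{\omega'}|\E e_\omega e_{\omega'}|\le35$. Summing over any one index removes the sign term. With bars denoting means,
\[
\sum_je_{ijt}=\alpha_i+\bar\beta+\gamma_t,\qquad s_i=(\alpha_i+\bar\beta+\bar\gamma)/n ,
\]
and symmetrically for the other indices. The printed Assumption 3-3 involves only such sums, and so it holds. Assumptions \ref{a4} and \ref{a5} follow from the same formulas, with $\Sigma_a=\Omega_a=1$. Taking $\xi$ and $\zeta$ large gives Assumption \ref{a6} and the growth conditions of the original central limit theorem. The two misprinted displays hold as well. The third agrees with its corrected form because $p_1=p_2$. In the fourth,
\[
Z_4=n^{-3/2}\sum_{i,t}(1-e_{ikt})(\alpha_i+\bar\beta+\gamma_t),
\]
the sign term cancels and the rest has bounded second moment.

Now the point $r=\chi$, $c=\upsilon$, $f=2\varsigma$ lies in $\cB$ and has zero penalty. Its residual satisfies $\|x-\pi\|=1+o_p(1)$, so $\|x-\pi(\widehat\theta)\|\le1+o_p(1)$. But $\|x-\pi(\theta^0)\|=2+o_p(1)$. Hence $\|\pi(\widehat\theta)-\pi(\theta^0)\|\ge1-o_p(1)$, and $\widehat\theta$ is not consistent on average. Moreover, the law of the data is invariant under permuting the pairs and swapping within pairs, and these operations act transitively on each index set. If ties among maximizers are broken symmetrically, then
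\[
\E\big(|\widehat r_1-1|^2+|\widehat c_1-1|^2+|\widehat f_1-1|^2\big)=\E\|\widehat\theta-\theta^0\|^2\not\to0 .
\]
The estimators are bounded, so $\widehat r_1,\widehat c_1,\widehat f_1$ are not all consistent. Both theorems therefore require a correction of Assumption 3-3.

\end{document}
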